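# Compute–Forward Capacity Is Not Additive over Parallel Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Feng, Pastore, Nazer, and Gastpar gave an achievable rate region for recovering finite-field linear combinations of codewords over a $K$-user discrete memoryless multiple-access channel (MAC). We study how much is lost when their scheme, or any other, is applied separately to parallel channels. For ordinary multiple access, nothing is lost. For computing a sum with $K=2c^2$ users, we construct two linear fading channels over $\mathbb F_q$ whose joint sum capacity exceeds the total of their individual sum capacities by a factor of at least $\sqrt{K/8}-o(1)$ as $q\to\infty$. The upper bounds on the individual capacities hold for all codes and all blocklengths. Using simultaneous decoding, we then show that linear codes on two linear channels never gain more than a factor of $\sqrt{8K}$. If arbitrary channels are allowed and their number may grow with $K$, the largest gain lies between $\Omega(K/\log^3K)$ and $K$ for every field. Over sufficiently large prime fields, additivity already fails for two users.

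## I. Introduction

Körner and Marton [2] showed that a sum can be cheaper to communicate than its summands, and Nazer and Gastpar [3], [4] developed this observation into the compute–forward strategy. Padakandla and Pradhan [5] brought nested coset codes to arbitrary discrete MACs. Lim, Feng, Pastore, Nazer, and Gastpar [1] analyzed simultaneous decoding of such codes and obtained a rate region for any number of users and linear combinations. It was later extended to continuous channels [6].

Much less is known about converses. Sen, Lim, and Kim [7] showed that, for two users and a combination matched to the channel, no decoder improves on this region for the given random ensemble. Khisti, Hern, and Narayanan [8] bounded the modulo-sum capacity of a two-user erasure MAC. Karamchandani, Niesen, and Diggavi [9] showed that separating communication from computation is optimal for most pairs of a target function and a deterministic two-user channel.

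This paper concerns a property that single-letter converses usually imply, namely additivity over parallel channels. Additivity holds for the sum capacity of a MAC, and it justifies designing one code per subcarrier. It fails for zero-error capacity [10], quantum capacity [11], and interference channels [12]. In compute–forward, combining antennas or fading states is known to raise the rates of particular schemes [13], [14]. To our knowledge, however, it has not been shown that the capacity of the single-receiver problem in [1] is non-additive. The cut-set bound cannot show this, since it is itself additive.

We show that additivity fails by a factor that grows polynomially in $K$. Our main example places the users on a grid. The first channel acts as a universal hash function [15] on every column, and the second acts as one on every row. We prove that computing a sum through such a hash is essentially as hard as decoding all the messages. It follows that, for large $q$, the scheme of [1] is within a factor of about two of optimal on each channel. Nevertheless, a partial-fraction identity recovers the sum of all inputs from one use of each channel, although the two channels fade independently.

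For linear codes on two linear channels, we prove that the order $\sqrt K$ of this gain is the largest possible. The proof turns any joint code into codes for the separate channels by means of the simultaneous decoding theorem of [1]. Finally, we show that modulo adders with distinct prime moduli come within a polylogarithmic factor of the absolute limit $K$.

Section II states the problem and the parts of [1] that we use. Section III presents the results. Sections IV and V prove the two theorems on linear channels, and Section VI discusses what remains open. The other proofs are in the appendices.

Logarithms are to base 2, and $[1:n]=\{1,\ldots,n\}$. For a subspace $\mathcal B$ of row vectors and a random column vector $U$, we write $W_{\mathcal B}=(\boldsymbol bU:\boldsymbol b\in\mathcal B)$. The symbol $\epsilon_n$ denotes a sequence that tends to zero.

## II. Problem Statement

We use the model of [1]. Let $\mathcal N$ be a $K$-user discrete memoryless MAC with $K\ge2$. In a code of length $n$, user $k$ has a message set $\mathcal M_k$ of rate $R_k=\frac1n\log|\mathcal M_k|$, an arbitrary encoder $x_k^n:\mathcal M_k\to\mathcal X_k^n$, and an arbitrary injective map $u_k^n:\mathcal M_k\to\mathbb F_q^n$. The messages $M_k$ are independent and uniform.

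For a coefficient matrix $\mathsf A$ with $K$ columns, the receiver must recover $\sum_k\mathsf A_{\ell k}u_k^n(M_k)$ for every row $\ell$. A rate tuple is achievable if this can be done with average error probability $P_e^{(n)}\to0$. Unless stated otherwise, $\mathsf A=[1\ \cdots\ 1]$, so the receiver wants
$$
W=\sum_{k=1}^Ku_k^n(M_k).
$$
The *sum capacity* $C_q(\mathcal N)$ is the supremum of $\sum_kR_k$ over achievable tuples. Injectivity gives $R_k\le\log q$. For codes with vanishing error probability, Fano's inequality gives
$$
H(W|Y^n)\le n\epsilon_n. \tag{1}
$$

One use of the *parallel channel* $\mathcal N_1\times\mathcal N_2$ consists of one use of each component. Every user chooses an input for each, the components act independently, and the receiver sees both outputs.

A channel is *linear over* $\mathbb F_q$ if $\mathcal X_k=\mathbb F_q$ and $Y=(\mathbf H,\mathbf HX)$. Here $X$ is the vector of inputs and $\mathbf H$ is a random matrix, drawn independently at each use and unknown to the transmitters. A code for a product of linear channels is *linear* if each $\mathcal M_k$ is a vector space over $\mathbb F_q$ and the encoders and the maps $u_k^n$ are linear.

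We need two special cases of the main theorem of [1].

**Proposition 1** ([1, Theorem 1]). *Let $U_1,\ldots,U_K\in\mathbb F_q$ be independent, and let $Y$ be the channel output for inputs $x_k(U_k)$.*

*(a) A rate tuple is achievable for computing the sum if, for all $k$,*
$$
R_k<H(U_k)-H(U_1+\cdots+U_K|Y).
$$

*(b) Suppose that the $U_k$ are uniform, and let $\mathsf B$ have full row rank and row span $\mathcal B\ne\{0\}$. The tuple $(\rho,\ldots,\rho)$ is achievable for the coefficient matrix $\mathsf B$ if, for every subspace $\mathcal C\subsetneq\mathcal B$,*
$$
H(W_{\mathcal B}|Y,W_{\mathcal C})<(\dim\mathcal B-\dim\mathcal C)(\log q-\rho).
$$

Both parts take $\mathsf B=\mathsf A$ in that theorem. In part (b), every index set $\mathcal T$ in the theorem has size $\dim\mathcal B-\dim\mathcal C$ and satisfies $H(U(\mathcal T))=|\mathcal T|\log q$, so the choice of index sets plays no role.

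## III. Main Results

Our first result is the example for two linear channels.

**Theorem 1** (Two linear channels). *Let $c,r\ge2$, let $K=cr$, and let $q\ge2c$ be a prime power. There are $K$-user linear channels $\mathcal N_1,\mathcal N_2$ over $\mathbb F_q$ such that*
$$
C_q(\mathcal N_1\times\mathcal N_2)=K\log q, \tag{2}
$$
*which is attained by a linear code of length one, while for every prime power $q'$,*
$$
C_{q'}(\mathcal N_1)\le2c\log q+2K,\qquad C_{q'}(\mathcal N_2)\le r\log q+K\log(4c). \tag{3}
$$
*In particular, for $r=2c$,*
$$
\liminf_{q\to\infty}\frac{C_q(\mathcal N_1\times\mathcal N_2)}{C_q(\mathcal N_1)+C_q(\mathcal N_2)}\ge\sqrt{K/8}.
$$

The channels and the proof are given in Section IV.

**Example 1.** Take $c=2$ and $r=5$, so that there are ten users. Separate codes achieve a sum rate of at most $9\log q+50$, whereas uncoded joint transmission achieves $10\log q$.

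**Remark 1.** The scheme of [1] achieves sum rates $(1-c/q)\,c\log q$ on $\mathcal N_1$ and $r\log q$ on $\mathcal N_2$, as shown at the end of Section IV. As $q\to\infty$, it is therefore optimal on $\mathcal N_2$ and within a factor of two of optimal on $\mathcal N_1$. The total of these two rates can still be improved by a factor of order $\sqrt K$ when $r=2c$.

**Remark 2.** Let $r=2c$, and consider the fading channel that acts as $\mathcal N_1$ or $\mathcal N_2$ with probability $1/2$ each, the choice being known at the receiver. If every symbol is sent twice, the receiver learns the sum with probability at least $1/2$. Proposition 1(a) then gives the sum rate $\frac14K\log q$. The average of the two capacities is at most $(\sqrt{2K}+o(1))\log q$. Thus ergodic compute–forward capacity is not the average of the capacities of the fading states.

The field over which the sum is taken need not be large if we allow input alphabets larger than that field.

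**Corollary 1** (Any field). *For every prime power $q$ and every $K=2c^2$ with $c\ge2$, there are $K$-user MACs of positive capacity with*
$$
C_q(\mathcal N_1\times\mathcal N_2)\ge\tfrac18\sqrt K\,\bigl(C_q(\mathcal N_1)+C_q(\mathcal N_2)\bigr).
$$

The proof is in Appendix B. The next theorem shows that, among linear codes on two linear channels, the gain in Theorem 1 is optimal up to a factor of 8.

**Theorem 2** (Limit for linear codes). *Let $\mathcal N_1,\mathcal N_2$ be $K$-user linear channels over $\mathbb F_q$. Every rate tuple achieved by linear codes on $\mathcal N_1\times\mathcal N_2$ satisfies*
$$
\sum_kR_k\le\sqrt{8K}\,\bigl(C_q(\mathcal N_1)+C_q(\mathcal N_2)\bigr).
$$

The proof is in Section V. We now drop linearity and allow more than two channels. Let $\mathcal A_d$ be the noiseless modulo adder with inputs in $\mathbb Z_d$ and output $Y=X_1+\cdots+X_K\bmod d$.

**Theorem 3** (Arbitrary channels).

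*(a) For any $K$-user MACs and any prime power $q$,*
$$
C_q(\mathcal N_1\times\cdots\times\mathcal N_s)\le K\sum_{j=1}^sC_q(\mathcal N_j).
$$

*(b) There are absolute constants $\gamma>0$ and $K_0$ with the following property. Let $K\ge K_0$, let $q$ be any prime power, and let $\mathcal P$ be the set of primes $p\le2\ln K$ that do not divide $q$. Then*
$$
C_q\Bigl(\prod_{p\in\mathcal P}\mathcal A_p\Bigr)\ge\frac{\gamma K}{\log^3K}\sum_{p\in\mathcal P}C_q(\mathcal A_p).
$$

The proof is in Appendix C.

**Remark 3.** Theorem 3 restricts the form of any converse for the problem in [1]. Suppose that $\Psi(\mathcal N)\ge C_q(\mathcal N)$ for all $K$-user channels and that $\Psi(\mathcal N\times\mathcal N')\le\Psi(\mathcal N)+\Psi(\mathcal N')$. Then, for $K\ge K_0$, the bound $\Psi$ exceeds the capacity of some $\mathcal A_p$ by a factor of at least $\gamma K/\log^3K$.

The failure of additivity does not require many users.

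**Theorem 4** (Two users). *Let $K=2$. For every sufficiently large prime $q$,*
$$
C_q(\mathcal A_2)+C_q(\mathcal A_3)+C_q(\mathcal A_5)<8.54,\qquad C_q(\mathcal A_2\times\mathcal A_3\times\mathcal A_5)>8.8.
$$
*Since $\mathcal A_2\times\mathcal A_3$ is equivalent to $\mathcal A_6$, capacity is strictly superadditive on at least one of the pairs $(\mathcal A_2,\mathcal A_3)$ and $(\mathcal A_6,\mathcal A_5)$.*

The proof is in Appendix D.

## IV. Proof of Theorem 1

**Channel construction.** Index the users by pairs $(i,j)$, with row $i\in[1:r]$ and column $j\in[1:c]$. Fix distinct $\tau_1,\ldots,\tau_c\in\mathbb F_q$.

The state of $\mathcal N_1$ consists of independent uniform elements $a_i,b_i\in\mathbb F_q$, $i\in[1:r]$. Define the polynomials $\lambda_i(T)=(a_i-1)T+b_i$. The receiver observes the state and
$$
Z_0=\sum_{i,j}a_iX_{ij},\qquad Z_j=\sum_i\lambda_i(\tau_j)X_{ij},\quad j\in[1:c].
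$$

The state of $\mathcal N_2$ is a uniform element $\beta$ of $\mathbb F_q\setminus\{\tau_1,\ldots,\tau_c\}$. The receiver observes $\beta$ and
$$
Z_i'=\sum_j\frac{X_{ij}}{\beta-\tau_j},\qquad i\in[1:r].
$$

**Joint encoding and decoding.** Every user sends the same symbol $X_{ij}$ on both channels. Since $\lambda_i(\beta)-\lambda_i(\tau_j)=(a_i-1)(\beta-\tau_j)$, we have
$$
Z_0+\sum_j\frac{Z_j}{\beta-\tau_j}-\sum_i\lambda_i(\beta)Z_i'
=\sum_{i,j}\Bigl(a_i-\frac{\lambda_i(\beta)-\lambda_i(\tau_j)}{\beta-\tau_j}\Bigr)X_{ij}
=\sum_{i,j}X_{ij}.
$$
The receiver thus recovers the sum for every pair of states. Every user attains the largest possible rate $\log q$, which proves (2).

**Converse for the separate channels.** We use the following lemma, which is proved in Appendix A.

**Lemma 1** (Computing through a universal hash). *Consider a $J$-user channel $Y=(S,f_S(X_1,\ldots,X_J))$ whose state $S$ is i.i.d. over time and independent of the messages. Suppose that each $f_s$ takes at most $N$ values, and that*
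$$
\mathsf P\{f_S(x)=f_S(x')\}\le\alpha/N\quad\text{for all input tuples }x\ne x'.
$$
*Let $W=\sum_ku_k(M_k)$, where the $u_k$ are injective maps into an abelian group. Then, for any encoders of length $n$,*
$$
\sum_{k=1}^J\log|\mathcal M_k|\le n\log N+Jn\log(2+2\alpha)+J\,H(W|Y^n).
$$

Fix a sequence of codes for one of the two channels, with sums taken over $\mathbb F_{q'}$ and vanishing error probability. For a set $\mathcal J$ of users, let $W_{\mathcal J}$ be their partial sum. Let $Y_{\mathcal J}^n$ be the output, including the states, that results when all other inputs are replaced by zero. By linearity of the channel and independence of the messages,
$$
H(W_{\mathcal J}|Y_{\mathcal J}^n)=H(W|Y^n,M_{\mathcal J^c})\le H(W|Y^n)\le n\epsilon_n. \tag{4}
$$
We can therefore apply Lemma 1 to the users in $\mathcal J$ alone.

For $\mathcal N_1$, let $\mathcal J$ be column $j$. These users affect only the outputs
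$$
(Z_0,Z_j)=\sum_i\bigl(a_i,\lambda_i(\tau_j)\bigr)X_{ij}.
$$
The coefficient vectors $(a_i,\lambda_i(\tau_j))$ are independent and uniform on $\mathbb F_q^2$. Hence two distinct input tuples give the same output with probability exactly $q^{-2}$. Lemma 1 with $N=q^2$, $\alpha=1$, and $J=r$ gives
$$
\sum_iR_{ij}\le2\log q+2r.
$$
Summing over the $c$ columns proves the first bound in (3).

For $\mathcal N_2$, let $\mathcal J$ be row $i$. These users affect only $Z_i'$. For a nonzero vector $e\in\mathbb F_q^c$, the rational function $\sum_je_j/(T-\tau_j)$ is nonzero and has at most $c-1$ zeros. Two distinct input tuples therefore give the same output with probability at most
$$
\frac{c-1}{q-c}\le\frac{2(c-1)}q.
$$
Lemma 1 with $N=q$, $\alpha=2(c-1)$, and $J=c$ gives
$$
\sum_jR_{ij}\le\log q+c\log(4c).
$$
Summing over the $r$ rows proves the second bound in (3).

For $r=2c$, the ratio of (2) to the total of the bounds in (3) tends to $2c^2/(4c)=\sqrt{K/8}$. ∎

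To verify Remark 1, apply Proposition 1(b) with the identity matrix to a subset of the users, while the others send zero. On $\mathcal N_2$, the output determines all inputs of one column. On $\mathcal N_1$, it determines all inputs of the first row unless some $\lambda_1(\tau_j)$ vanishes, which has probability at most $c/q$.

## V. Proof of Theorem 2

Fix a linear code of length $n$ with $\mathcal M_k=\mathbb F_q^{\kappa_k}$. Injectivity gives $\kappa_k\le n$. Stack the messages into a vector in $\mathbb F_q^\kappa$, where $\kappa=\sum_k\kappa_k$, and identify linear functions of this vector with row vectors.

Let $\mathcal W$ be the span of the $n$ coordinates of the desired sum. Let $\mathcal E_j$ be the span of the linear functions observed through $\mathcal N_j$ during the block. The subspace $\mathcal W$ is fixed, while $\mathcal E_1$ and $\mathcal E_2$ are random and independent. For a subspace $\mathcal B$, let $\operatorname{rk}_k\mathcal B$ be the dimension of its projection onto the coordinates of user $k$. Injectivity gives $\operatorname{rk}_k\mathcal W=\kappa_k$.

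We will replace each $\mathcal E_j$ by a fixed subspace that can be computed over $\mathcal N_j$ alone. Put $t=\sqrt{2K}\ge2$, and choose a subspace $\mathcal B_j$ that maximizes
$$
t\,\mathsf E\dim(\mathcal E_j\cap\mathcal B)-\dim\mathcal B. \tag{5}
$$
This is the usual way of selecting a term of a Harder–Narasimhan filtration. Comparing $\mathcal B_j$ with larger and with smaller subspaces gives the next two lemmas.

**Lemma 2.** *For every fixed subspace $\mathcal Z$,*
$$
\mathsf E\bigl[\dim\bigl((\mathcal E_j\cap\mathcal Z)+\mathcal B_j\bigr)-\dim\mathcal B_j\bigr]\le\frac{\dim\mathcal Z}t.
$$

*Proof.* The quantity in brackets is the dimension of $(\mathcal E_j\cap\mathcal Z)/(\mathcal E_j\cap\mathcal Z\cap\mathcal B_j)$. This quotient embeds in $(\mathcal E_j\cap(\mathcal B_j+\mathcal Z))/(\mathcal E_j\cap\mathcal B_j)$. Comparing $\mathcal B_j$ with $\mathcal B_j+\mathcal Z$ in (5) shows that the latter has expected dimension at most $(\dim\mathcal Z)/t$. ∎

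**Lemma 3.** *For $j=1,2$,*
$$
C_q(\mathcal N_j)\ge\frac{\log q}{tn}\sum_k\operatorname{rk}_k\mathcal B_j.
$$

*Proof.* Drop the index $j$, and assume that $\mathcal B\ne\{0\}$. Treat each of the $\kappa$ message coordinates as a virtual user. The given encoders, followed by $n$ uses of the channel, form a $\kappa$-user MAC with inputs in $\mathbb F_q$. Its output $Y$ reveals $\mathcal E$ and $W_{\mathcal E}$. For uniform inputs and $\mathcal C\subsetneq\mathcal B$,
$$
\begin{aligned}
\frac{H(W_{\mathcal B}|Y,W_{\mathcal C})}{\log q}
&\le\dim\mathcal B-\mathsf E\dim\bigl(\mathcal C+(\mathcal E\cap\mathcal B)\bigr)\\
&=\dim\mathcal B-\dim\mathcal C-\mathsf E\bigl[\dim(\mathcal E\cap\mathcal B)-\dim(\mathcal E\cap\mathcal C)\bigr]\\
&\le(1-1/t)(\dim\mathcal B-\dim\mathcal C).
\end{aligned}
$$
The last step compares $\mathcal B$ with $\mathcal C$ in (5). By Proposition 1(b), all virtual users can operate at any rate $\rho<(\log q)/t$ while the receiver computes a basis matrix $\mathsf B$ of $\mathcal B$.

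Consider such a code with $n'$ uses of the virtual channel. Among the virtual users of user $k$, keep $\operatorname{rk}_k\mathcal B$ whose columns in $\mathsf B$ are linearly independent. Fix all other virtual messages at values that do not increase the average error probability. The receiver now computes $\sum_k\phi_k(M_k')$, where $M_k'$ collects the retained messages of user $k$ and $\phi_k$ is an injective map into $\mathbb F_q^{\dim\mathcal B\times n'}$.

It remains to bring the embeddings to the length $nn'$ required in Section II. Apply one uniformly random linear map into $\mathbb F_q^{nn'}$ to all the $\phi_k$. Each user has $O(2^{nn'\rho})$ messages. Injectivity therefore fails with probability $O(K2^{2nn'\rho}q^{-nn'})$, which tends to zero as $n'\to\infty$ because $2\rho<\log q$. User $k$ thus achieves rate $\rho\operatorname{rk}_k\mathcal B/n$ per channel use. ∎

We now show that $\mathcal B_1+\mathcal B_2$ nearly contains $\mathcal W$. Write $C=C_q(\mathcal N_1)+C_q(\mathcal N_2)$. Ordinary multiple-access coding with uniform inputs achieves the sum rate $\mathsf E[\operatorname{rank}\mathbf H_j]\log q$ on $\mathcal N_j$. Hence
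$$
\mathsf E\dim\mathcal E_1+\mathsf E\dim\mathcal E_2\le\frac{nC}{\log q}.
$$
If $\mathcal W\not\subseteq\mathcal E_1+\mathcal E_2$, then given the output, the desired sum is uniform on at least $q$ values. This event therefore has probability at most $2P_e^{(n)}$. Since $\dim\mathcal W\le n$, it follows that
$$
\mathsf E\dim(\mathcal E_j+\mathcal W)\le\frac{nC}{\log q}+2nP_e^{(n)},\qquad j=1,2. \tag{6}
$$

Define
$$
\mathcal F_1=\mathcal E_1\cap(\mathcal E_2+\mathcal W),\qquad\mathcal F_2=\mathcal E_2\cap(\mathcal E_1+\mathcal W),
$$
and let
$$
\delta=\dim(\mathcal W+\mathcal B_1+\mathcal B_2)-\dim(\mathcal B_1+\mathcal B_2)\le n.
$$
Suppose that $\mathcal W\subseteq\mathcal E_1+\mathcal E_2$. Every $w\in\mathcal W$ can then be written as $e_1+e_2$ with $e_j\in\mathcal E_j$, and necessarily $e_j\in\mathcal F_j$. Thus $\mathcal W\subseteq\mathcal F_1+\mathcal F_2$, and
$$
\delta\le\sum_{j=1}^2\bigl[\dim(\mathcal F_j+\mathcal B_j)-\dim\mathcal B_j\bigr].
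$$
By independence, we may condition on $\mathcal E_2$ and apply Lemma 2 to $\mathcal E_1$ with $\mathcal Z=\mathcal E_2+\mathcal W$. The same holds with the indices exchanged. Taking expectations and using (6) and $t\ge2$ gives
$$
\delta\le\frac{2nC}{t\log q}+4nP_e^{(n)}.
$$

Finally, $\kappa_k=\operatorname{rk}_k\mathcal W\le\operatorname{rk}_k\mathcal B_1+\operatorname{rk}_k\mathcal B_2+\delta$. Summing over $k$ and applying Lemma 3 yields
$$
\sum_kR_k\le\Bigl(t+\frac{2K}t\Bigr)C+4KP_e^{(n)}\log q.
$$
Since $t+2K/t=\sqrt{8K}$ and $P_e^{(n)}\to0$, the theorem follows. ∎

## VI. Discussions

In compute–forward, the capacity of a channel does not determine how useful it is alongside another channel. Even when the rates of [1] are nearly optimal on each of two channels, their total can be far from optimal on the pair. For the same reason, no expression that is subadditive over parallel channels can give the capacity of the general problem.

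Two gaps remain. First, Theorem 2 assumes a linear joint code, and we do not know whether nonlinear codes can gain more than order $\sqrt K$ on two linear channels. Second, Theorem 3(b) uses a growing number of channels. For two arbitrary channels, we have shown only that the largest gain lies between order $\sqrt K$ and $K$. A natural candidate for a gain of order $K$ is the pair $Y_1=g(X)$ and $Y_2=g(X)+\sum_kX_k$ with a randomly chosen function $g$, but we have no adequate converse for these channels.

## Appendix A: Proof of Lemma 1

Let $M=(M_1,\ldots,M_J)$. For a message tuple $m$ and a set of times $D\subseteq[1:n]$, let $\mathcal G(m,D)$ be the set of tuples whose codewords agree with those of $m$ at all times in $D$, for all users. This is a product set $\mathcal G_1\times\cdots\times\mathcal G_J$. Define
$$
\Phi(m)=\max_D|\mathcal G(m,D)|\,N^{-(n-|D|)}.
$$
We compare $\mathsf E\log\Phi(M)$ with the uncertainty about $M$, first without and then with knowledge of $W$.

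*Step 1.* Fix the state sequence. Let $\mathcal L(m)$ be the set of tuples that produce the same output as $m$. For a fixed $D$, the sets $\mathcal G(m,D)$ partition the message tuples. On each such set $\mathcal G$, the output takes at most $N^{n-|D|}$ values, so $\sum_{m\in\mathcal G}1/|\mathcal L(m)|\le N^{n-|D|}$. Therefore
$$
\mathsf E\left[\frac{|\mathcal G(M,D)|\,N^{-(n-|D|)}}{|\mathcal L(M)|}\right]\le1.
$$
Summing over $D$ gives $\mathsf E[\Phi(M)/|\mathcal L(M)|]\le2^n$. Given the output, $M$ is uniform on the set of consistent tuples. Applying Jensen's inequality and averaging over the states gives
$$
\mathsf E\log\Phi(M)\le H(M|Y^n)+n. \tag{7}
$$

*Step 2.* Since each $u_k$ is injective, the sum and any $J-1$ messages determine the remaining message. Hence the number of tuples in $\mathcal G(m,D)$ with the same sum as $m$ is at most
$$
\frac{|\mathcal G(m,D)|}{\max_k|\mathcal G_k|}\le|\mathcal G(m,D)|^{1-1/J}.
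$$
Suppose that $D$ is exactly the set of times at which the input tuples of $m'$ and $m$ agree. Since the states are independent, $m'$ produces the same output as $m$ with probability at most $(\alpha/N)^{n-|D|}$. The expected number of tuples with the same output and the same sum as $m$ is thus at most
$$
\sum_D\alpha^{n-|D|}N^{-(n-|D|)}|\mathcal G(m,D)|^{1-1/J}\le(1+\alpha)^n\,\Phi(m)^{1-1/J}.
$$
Here we used $z\le z^{1-1/J}$ for $z=N^{-(n-|D|)}\le1$. By Jensen's inequality,
$$
H(M|Y^n,W)\le n\log(1+\alpha)+(1-1/J)\,\mathsf E\log\Phi(M). \tag{8}
$$

*Step 3.* Substituting (7) and (8) into $H(M|Y^n)=H(W|Y^n)+H(M|Y^n,W)$ gives
$$
\frac1JH(M|Y^n)\le H(W|Y^n)+n\log(2+2\alpha).
$$
The lemma follows because $H(M)=I(M;Y^n)+H(M|Y^n)$ and $I(M;Y^n)\le n\log N$. ∎

## Appendix B: Proof of Corollary 1

Take the channels of Section IV with $r=2c$ over the field $\mathbb F_{q^s}$, where $s$ is large. Let $\tilde{\mathcal N}_j$ deliver the output of $\mathcal N_j$ with probability $1/s$, and an erasure symbol otherwise.

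For the converse, condition on the erasure pattern and apply Lemma 1 to the unerased times, as in Section IV. Averaging over the pattern gives
$$
C_q(\tilde{\mathcal N}_1)+C_q(\tilde{\mathcal N}_2)\le4c\log q+\frac{K\log(16c)}s.
$$

For the parallel channel, each user repeats a uniform symbol of $\mathbb F_{q^s}$ for $s$ uses of both components. With probability at least $(1-1/e)^2>0.39$, each component delivers at least one output, and the receiver learns the sum. Proposition 1(a) over $\mathbb F_{q^s}$ then gives every user $0.39\,s\log q$ bits per $s$ uses. Since $\mathbb F_{q^s}^{n}$ and $\mathbb F_q^{sn}$ are isomorphic as additive groups, this is a code for the sum over $\mathbb F_q$.

As $s\to\infty$, the ratio of the two bounds tends to $0.39\sqrt{K/8}>\sqrt K/8$. ∎

## Appendix C: Proof of Theorem 3

*Part (a).* Let $\gamma_{jk}$ be the largest point-to-point capacity from user $k$ over $\mathcal N_j$ when all other inputs are held fixed. The sum and the other messages determine $M_k$. By (1) and the usual converse for parallel memoryless channels, $R_k\le\sum_j\gamma_{jk}$. Hence
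$$
R_k\le\min\Bigl\{\log q,\sum_j\gamma_{jk}\Bigr\}\le\sum_j\min\{\log q,\gamma_{jk}\}\le\sum_jC_q(\mathcal N_j).
$$
The last step lets user $k$ transmit alone. Summing over $k$ proves the claim.

*Part (b).* We need a bound for a single adder. It uses the cancellation that makes the Fano network sensitive to the field characteristic [16]; see [17] for related effects in sum-networks.

**Lemma 4.** *If $d\ge2$ and $\gcd(d,q)=1$, then $C_q(\mathcal A_d)\le d^2\log d$ for every $K$.*

*Proof.* For a set $\mathcal T$ of users, let $V_{\mathcal T}\in\mathbb Z_d^n$ be the sum of their codewords, and put $g(\mathcal T)=H(V_{\mathcal T})$. As in (4), $H(W_{\mathcal T}|V_{\mathcal T})\le n\epsilon_n$.

Fix a user $k$ and disjoint, possibly empty, sets $\mathcal T_1,\ldots,\mathcal T_d$ of other users, with union $\mathcal T$. Let $L_j=V_{\mathcal T_j\cup\{k\}}$. Then
$$
\sum_jL_j=V_{\mathcal T},\qquad\sum_jW_{\mathcal T_j\cup\{k\}}-W_{\mathcal T}=d\,u_k^n(M_k).
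$$
Since $d$ is invertible in $\mathbb F_q$, we obtain $H(M_k|L_1,\ldots,L_d)\le(d+1)n\epsilon_n$. The $L_j$ are conditionally independent given $M_k$, so
$$
nR_k-(d+1)n\epsilon_n\le\sum_jI(M_k;L_j)=\sum_j\bigl[g(\mathcal T_j\cup\{k\})-g(\mathcal T_j)\bigr]. \tag{9}
$$

Let $\mathcal S$ contain each user independently with probability $\theta$, and put $G(\theta)=\mathsf E\,g(\mathcal S)$. Then
$$
G'(\theta)=\sum_k\mathsf E\bigl[g(\mathcal S\cup\{k\})-g(\mathcal S\setminus\{k\})\bigr].
$$
For $\theta\le1/d$, assign the users other than $k$ independently, each going to any given $\mathcal T_j$ with probability $\theta$. Every $\mathcal T_j$ is then distributed as $\mathcal S\setminus\{k\}$. Averaging (9) and summing over $k$ gives
$$
n\sum_kR_k\le d\,G'(\theta)+K(d+1)n\epsilon_n.
$$
Average this over $\theta\in[0,1/d]$, and use $G(0)=0$ and $G(1/d)\le n\log d$. ∎

By the prime number theorem, $\sum_{p\le x}\ln p=(1+o(1))x$. At most one prime divides $q$, so $\prod_{p\in\mathcal P}p>K$ for all large $K$, uniformly in $q$.

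Let every user send one bit, the same on all the adders. By the Chinese remainder theorem, the receiver learns the integer sum of the bits, and hence their sum in $\mathbb F_q$. (This theorem is used to build lattices for compute–forward in [18].) The parallel channel therefore has sum capacity at least $K$. On the other hand, Lemma 4 gives
$$
\sum_{p\in\mathcal P}C_q(\mathcal A_p)\le(2\ln K)^2\sum_{p\le2\ln K}\log p=O(\log^3K).
$$
This proves part (b). ∎

## Appendix D: Proof of Theorem 4

*Converse.* We show that, for two users and $\gcd(d,q)=1$,
$$
C_q(\mathcal A_d)\le\frac{4d}{2d+1}\log d. \tag{10}
$$
The argument uses standard steps of the entropy sumset calculus [19], [20].

Let $Z_k=(x_k^n(M_k),u_k^n(M_k))\in\mathbb Z_d^n\times\mathbb F_q^n$. Then $H(Z_k)=nR_k$, and (1) gives $H(Z_1+Z_2)\le n\log d+n\epsilon_n$. Put
$$
\Delta=2H(Z_1+Z_2)-H(Z_1)-H(Z_2)\le n(2\log d-R_1-R_2+2\epsilon_n).
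$$
Let $Z'$ be a copy of $Z_1$ that is independent of $(Z_1,Z_2)$, and write $h_\ell=H(Z'-\ell Z_1)$. For $\ell\ge1$, let $P=Z'-(\ell-1)Z_1+Z_2$ and $Q=Z_1+Z_2$. Since $P-Q=Z'-\ell Z_1$,
$$
H(P)+H(Q)\ge H(P-Q)+H(Q|Z',Z_1)=h_\ell+H(Z_2).
$$
By data processing,
$$
H(P)-h_{\ell-1}=I(Z_2;P)\le I(Z_2;Z'+Z_2)=H(Z_1+Z_2)-H(Z_1).
$$
Together these give $h_\ell\le h_{\ell-1}+\Delta$, and so $h_d\le nR_1+d\Delta$.

Write $Z'=(X',U')$. Then $Z'-dZ_1=(X',\,U'-d\,u_1^n(M_1))$, so $h_d\ge H(X')+nR_1$. Also, $H(U'|X')=H(W|Y^n,M_2)\le n\epsilon_n$, which gives $H(X')\ge nR_1-n\epsilon_n$. Hence $nR_1\le d\Delta+n\epsilon_n$.

The same bound holds for $R_2$. Adding the two and letting $n\to\infty$ gives $R_1+R_2\le2d(2\log d-R_1-R_2)$, which is (10). For a prime $q>5$, the three capacities therefore total at most
$$
\tfrac85+\tfrac{12}7\log3+\tfrac{20}{11}\log5<8.54.
$$

*Achievability.* The parallel channel is equivalent to $\mathcal A_{30}$. Let $U_1,U_2$ be independent $\mathrm{Binomial}(N,1/2)$ variables, viewed in $\mathbb F_q$ for a prime $q>2N$, and let $X_k=U_k\bmod30$. The output $Y$ is a function of $U_1+U_2$. By Proposition 1(a), each user achieves every rate below
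$$
H(U_1)-H(U_1+U_2)+H(Y).
$$
As $N\to\infty$, the binomial entropy is $\frac12\log(\pi eN/2)+o(1)$, and $Y$ becomes uniform. The sum rate thus tends to $2\log30-1>8.81$. Fix $N$ for which it exceeds $8.8$. The theorem then holds for every prime $q>\max\{2N,5\}$. ∎

## References

[1] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "Towards an algebraic network information theory: Simultaneous joint typicality decoding," arXiv:1901.03274, 2019.

[2] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] A. Padakandla and S. S. Pradhan, "Computing sum of sources over an arbitrary multiple access channel," arXiv:1301.5684, 2013.

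[6] A. Pastore, S. H. Lim, C. Feng, B. Nazer, and M. Gastpar, "A unified discretization approach to compute–forward: From discrete to continuous inputs," arXiv:2110.00132, 2021.

[7] P. Sen, S. H. Lim, and Y.-H. Kim, "On the optimal achievable rates for linear computation with random homologous codes," arXiv:1805.03338, 2018.

[8] A. Khisti, B. Hern, and K. Narayanan, "On modulo-sum computation over an erasure multiple access channel," arXiv:1206.3138, 2012.

[9] N. Karamchandani, U. Niesen, and S. Diggavi, "Computation over mismatched channels," arXiv:1204.5059, 2012.

[10] W. Haemers, "On some problems of Lovász concerning the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[11] G. Smith and J. Yard, "Quantum communication with zero-capacity channels," *Science*, vol. 321, 2008.

[12] V. R. Cadambe and S. A. Jafar, "Parallel Gaussian interference channels are not always separable," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

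[13] J. Zhan, B. Nazer, M. Gastpar, and U. Erez, "MIMO compute-and-forward," in *Proc. IEEE Int. Symp. Inf. Theory*, 2009.

[14] U. Niesen, B. Nazer, and P. Whiting, "Computation alignment: Capacity approximation without noise accumulation," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, 1979.

[16] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] A. Tripathy and A. Ramamoorthy, "Sum-networks from incidence structures: Construction and capacity analysis," arXiv:1611.01887, 2016.

[18] Y.-C. Huang and K. R. Narayanan, "Construction $\pi_A$ and $\pi_D$ lattices: Construction, goodness, and decoding algorithms," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[19] I. Z. Ruzsa, "Sumsets and entropy," *Random Structures Algorithms*, vol. 34, 2009.

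[20] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.
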